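# Variable screening in multivariate nonlinear regression: sharp sample-size exponents under a Gaussian process model

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine how many observations are needed to find $s$ relevant predictors among $p$ when $q$ responses depend on them nonlinearly. The covariates are independent and identically distributed. The regression functions are Gaussian processes with a common product kernel $K$, whose unknown nonzero weights are bounded above and below. Signal and noise are comparable and share a response correlation matrix of bounded norm. We let $s\to\infty$ with $\log q\asymp s$ and $\log n=O(s)$. For $\log p=e^{o(s)}$, the critical sample size is
$$n^*=\Big\{\log p\Big/\min_{0\le t\le 2}q^{t/2}\,\mathrm E K^t\Big\}^{1/2},$$
up to a factor $e^{o(s)}$. The covariate conditions cover normal, balanced binary and periodic designs. For the last two, the formula extends to $\log p\le e^{-\epsilon s}\min(n,\sqrt q)$.

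Two critical numbers of responses emerge. Above the first, a marginal screening method attains the threshold. Above the second, this method needs only $O(s\log p)$ observations, whereas a single response needs exponentially many. Below the first, for homogeneous designs with $\log p=e^{o(s)}$, we find the exact sample-size exponent of marginal screening and forward regression with arbitrary criteria. It is strictly larger than that of exhaustive search.

**KEYWORDS** Curse of dimensionality; forward regression; Gaussian process; multivariate regression; sure screening

## 1. Introduction

Regression problems with thousands of responses arise when genotypes are related to an expression profile, or when a computer simulator returns a spatial field (Conti & O'Hagan, 2010; Gu & Berger, 2016). The responses are often driven by a small common set of predictors that act nonlinearly and in interaction. Observations are expensive in such studies, while further responses are cheap. It is therefore useful to know how far the latter can replace the former.

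For linear models, the standard screening tools are marginal correlation (Fan & Lv, 2008) and forward regression (Wang, 2009). Bizuayehu et al. (2022) extended both to several responses, through the multiple correlation coefficient (MCC) and unified forward regression (UFR), and raised the nonlinear case as an open problem. Park et al. (2026) considered linear screening with high-dimensional outcomes. The benefit of additional linear responses was quantified by Obozinski et al. (2011) for the group Lasso. Fengler et al. (2021) and Ramesh et al. (2021) quantified it for random coefficients, with shared and separate designs, respectively.

For nonlinear models, distance correlation and kernel screening accept multivariate responses (Balasubramanian et al., 2013; Li et al., 2012). Their guarantees assume that each relevant predictor has enough marginal dependence with the responses, and leave open when this is so. Gaussian process selection was studied by Linkletter et al. (2006), and Jiang and Tokdar (2021) proved its consistency for one response. The closest result on fundamental limits is that of Comminges and Dalalyan (2012). For one response and a worst-case smooth function, they showed that the sample size must grow exponentially with the number of relevant predictors. To our knowledge, the trade-off between observations and responses has not been determined in a nonparametric model.

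We determine this trade-off, on the exponential scale, for a standard multi-output Gaussian process model with independent covariates. Section 2 gives the assumptions. Section 3 proposes a marginal method that replaces the projection matrix in MCC by a thresholded Gram matrix. Section 4 gives the statistical limit. Section 5 gives the limit of marginal and forward methods, which is exact for homogeneous designs with $\log p=e^{o(s)}$. Sections 6 and 7 contain examples and concluding remarks, and the proofs are in the Appendix.

Several ingredients have precedents. Our screening statistic is of the type introduced by Mantel (1967), and entrywise thresholding is familiar from sparse principal components (Krauthgamer et al., 2015). The first transition resembles freezing in the random energy model (Derrida, 1981). The lower bounds use the covering argument of Yang and Barron (1999) and the row-by-row entropy method of Bubeck and Ganguly (2018) and Liu and Rácz (2023).

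## 2. Notation and assumptions

Let $\mathbf x=(x_1,\ldots,x_p)^\top$ be the covariates and $\mathbf y\in\mathbb R^q$ the responses. Consider the model
$$\mathbf y=\Sigma_y^{1/2}\big\{R\,\mathbf f(\mathbf x)+\sqrt{1-R^2}\,\boldsymbol\varepsilon\big\},\qquad \boldsymbol\varepsilon\sim N(0,I_q).\tag{1}$$
The components of $\mathbf f$ are independent centred Gaussian processes with covariance
$$K(\mathbf u,\mathbf v)=\exp\Big\{-\sum_{k=1}^p\gamma_k\,d(u_k,v_k)\Big\},\qquad\gamma_k\ge0 .$$
They are drawn once, and $\mathbf f$, $\mathbf x$ and $\boldsymbol\varepsilon$ are independent. The true model is $S=\{k:\gamma_k>0\}$, with $s=|S|$. The parameters $\gamma_k$, $R^2$ and $\Sigma_y$ are unknown.

We collect $n$ observations in $X_{n\times p}$ and $Y_{n\times q}$. Then $Y=Y^0\Sigma_y^{1/2}$, where the columns of $Y^0$ are independent $N(0,\Gamma)$ given $X$, with
$$\Gamma_{ii}=1,\qquad \Gamma_{il}=R^2K(\mathbf x_i,\mathbf x_l)\quad(i\ne l).$$

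**Assumption 2.1:** The covariates are independent with a common fixed law. The fixed, known function $d\ge 0$ is symmetric and vanishes on the diagonal, and $e^{-td}$ is positive semidefinite for all $t>0$. For independent covariates $x,x'$, the variable $D=d(x,x')$ is nonconstant, has a finite exponential moment, and satisfies $\mathrm P(D<u)>0$ for all $u>0$.

**Assumption 2.2:** For a constant $\delta>0$, we have $\gamma_k\in[\delta,1/\delta]$ for $k\in S$ and $R^2\in[\delta,1-\delta]$. The matrix $\Sigma_y$ is a correlation matrix with $\lambda_{\max}(\Sigma_y)\le1/\delta$.

**Assumption 2.3:** We have $s\to\infty$, $\delta s\le\log q\le s/\delta$ and $\log n\le s/\delta$.

Assumption 2.3 includes the case where $s$ is of order $\log n$ and $q$ is a power of $n$. We call the design *homogeneous* if the law of $d(u,x)$ does not depend on $u$. Throughout, $\epsilon>0$ is an arbitrary fixed number. The positive constants $c,C$ may depend on $\epsilon$ and on the quantities fixed in the assumptions. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms.

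For $i\ne l$, put
$$Z_{il}=\sqrt q\,K(\mathbf x_i,\mathbf x_l),\qquad W_{il}=\mathbf y_i^\top\mathbf y_l/\sqrt q,$$
and write $Z=Z_{12}$. Given $X$, the statistic $W_{il}$ has mean $R^2Z_{il}$ and bounded variance. Define
$$\mathcal I=\min_{0\le t\le2}\mathrm EZ^t,\qquad\mathcal P=\min_{t\ge0}\mathrm EZ^t .\tag{2}$$
The quantity $\mathcal I$ bounds $\mathrm E\min(1,Z^2)$, which measures the information in a pair of observations. The quantity $\mathcal P$ bounds $\mathrm P(Z\ge1)$, the chance that a pair can be recognized as neighbours from its responses.

Let $\Lambda(t)=\log\mathrm EK^t(\mathbf x_1,\mathbf x_2)=\sum_{k\in S}\log\mathrm Ee^{-t\gamma_kD}$. The two critical numbers of responses are
$$q_{\rm c}=e^{-2\Lambda'(2)}<q_{\rm f}=e^{-2\Lambda'(0)} .$$
By convexity, $\mathcal I=\mathrm EZ^2$ for $q\le q_{\rm c}$, $\mathcal I=\mathcal P$ for $q\ge q_{\rm c}$, and $\mathcal I=1$ for $q\ge q_{\rm f}$. Finally, set
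$$\mathcal J=\begin{cases}\max\{\mathcal P,(\mathrm EZ)^2\},&q\le q_{\rm c},\\ \mathcal P,&q>q_{\rm c}.\end{cases}\tag{3}$$
Thus $\mathcal J\le\mathcal I\le1$, and $\mathcal J=\mathcal I$ for $q\ge q_{\rm c}$.

## 3. Thresholded Gram screening

The squared sample MCC is a quadratic form in the $k$th column of $X$, with matrix proportional to $Y(Y^\top Y)^{-1}Y^\top$. We keep the quadratic form and change the matrix.

**Assumption 3.1:** There is a known function $\phi$ with $|\phi|\le1$ and $\mathrm E\phi(x)=0$ such that $\psi(D)=\mathrm E\{\phi(x)\phi(x')\mid D\}$ is nonincreasing in $D$ and not almost surely constant.

This is verified for three designs in Section 6. Let $\tau=(\log q)^2$ and $h(w)=\log\max(1,w/\tau)$. Let $H_1$ and $H_2$ be the $n\times n$ matrices with zero diagonal and off-diagonal entries $W_{il}$ and $h(W_{il})$, respectively. Write $\boldsymbol\phi_k=(\phi(x_{1k}),\ldots,\phi(x_{nk}))^\top$.

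By the Hanson–Wright inequality (Rudelson & Vershynin, 2013), there is a universal constant $C_0$ such that every fixed $H$ with zero diagonal satisfies
$$\mathrm P\{|\boldsymbol\phi_k^\top H\boldsymbol\phi_k|>\lambda(H)\}\le2p^{-2},\qquad\lambda(H)=C_0\big(\|H\|_F\sqrt{\log p}+\|H\|\log p\big).\tag{4}$$
Thresholded Gram screening (TGS) selects
$$\widehat S_{\rm TGS}=\big\{k:\boldsymbol\phi_k^\top H\boldsymbol\phi_k>\lambda(H)\text{ for }H=H_1\text{ or }H=H_2\big\}.$$
It uses none of the unknown parameters. Apart from two spectral norms, it costs $O\{n^2(p+q)\}$ operations.

**Theorem 3.1:** *Under Assumptions 2.1–2.3 and 3.1, $\mathrm P(\widehat S_{\rm TGS}=S)\to1$ in each of the following cases:*

*(a) $n^2\mathcal J\ge e^{\epsilon s}(\log p)^2$;*

*(b) the design is homogeneous and $\min(n,n^2\mathcal P)\ge e^{\epsilon s}\log p$;*

*(c) $q\ge e^{\epsilon s}q_{\rm f}$ and $n\ge Cs\log p$ for a sufficiently large constant $C$.*

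In case (c), the sample size has the order familiar from sparse linear regression, although the regression functions contain interactions of all orders.

## 4. Sparse likelihood and the statistical limit

For $q\le q_{\rm c}$, we use an exhaustive search. Choose equally spaced grids with mesh of order $1/(nq)$ in $[\delta,1/\delta]$ and $[\delta,1-\delta]$. Consider all $(R^2,\gamma_1,\ldots,\gamma_p)$ with at most $\delta^{-1}\log q$ nonzero weights, where these weights and $R^2$ lie on the grids. Among them, maximize the working likelihood
$$-q\log\det\Gamma-\mathrm{tr}(\Gamma^{-1}YY^\top),\tag{5}$$
which ignores $\Sigma_y$. Let $\widehat S_{\rm ML}$ be the support of a maximizer.

**Theorem 4.1:** *Under Assumptions 2.1–2.3, suppose that $q\le q_{\rm c}$ and $\min(n,\sqrt q)\ge e^{\epsilon s}\log p$. If $n^2\mathcal I\ge e^{\epsilon s}(\log p)^2$, then $\mathrm P(\widehat S_{\rm ML}=S)\to1$. For a homogeneous design, $n^2\mathcal I\ge e^{\epsilon s}\log p$ suffices.*

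In the lower bounds, the $s$ nonzero weights are assigned to uniformly random distinct predictors. The procedure may know everything except these locations.

**Theorem 4.2:** *Under Assumptions 2.1–2.3, suppose that $sn^2\mathcal I=o(\log p)$. Then every estimator with $|\widehat S|\le p^{1-\epsilon}/s$ satisfies*
$$\mathrm P(\widehat S\cap S\ne\emptyset)\to0 .$$
*The lower bound on $q$ in Assumption 2.3 is not needed here.*

In particular, a single response requires exponentially many observations, because then $\mathcal I=e^{\Lambda(2)}\le e^{-cs}$. Combining the three theorems, with a smaller $\epsilon$ where necessary, gives the main result.

**Corollary 4.3:** *Let Assumptions 2.1–2.3 and 3.1 hold. Suppose either that $\log p=e^{o(s)}$, or that the design is homogeneous and $\log p\le e^{-\epsilon s}\min(n,\sqrt q)$. Put*
$$n^*=(\log p/\mathcal I)^{1/2}.$$
*If $n\ge e^{\epsilon s}n^*$, then $S$ is recovered exactly with probability tending to one, by TGS when $q\ge q_{\rm c}$ and by (5) when $q\le q_{\rm c}$. If $n\le e^{-\epsilon s}n^*$, then with probability tending to one, any given rule that retains at most $p^{1-\epsilon}/s$ predictors retains no relevant one.*

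Up to $q_{\rm c}$, observations and responses enter the threshold only through $n^2q$. Between $q_{\rm c}$ and $q_{\rm f}$ the returns diminish, because the most informative pairs are already recognizable. At $q_{\rm f}$ the exponential dependence on $s$ disappears.

## 5. Forward regression

A *stepwise procedure of width $w$* starts from $V_0=\emptyset$. At step $j$, it scores every set $A$ disjoint from $V_{j-1}$ with $1\le|A|\le w$. The score may be any function of $A$, $X_A$, $Y$, the earlier choices and $X_{V_{j-1}}$. A set with the largest score is added to form $V_j$, with ties broken in a fixed order. After $N$ steps, the procedure returns a subset of $V_N$.

This class includes ranking by any marginal statistic, such as MCC, distance correlation or the TGS scores. It also includes UFR, and forward selection by the exact Gaussian process likelihood.

Let $\bar Z=\sup_{\mathbf u}\mathrm E(Z\mid\mathbf x_1=\mathbf u)$. For a homogeneous design, $\bar Z=\mathrm EZ$.

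**Theorem 5.1:** *Under Assumptions 2.1–2.3, with random locations as in Section 4, suppose that*
$$n^2\max(\mathcal P,\bar Z^2)\le e^{-\epsilon s}.$$
*There is a constant $\kappa>0$ such that every stepwise procedure with $w\le\kappa s$ and $Nw=o(p/s)$ satisfies $\mathrm P(V_N\cap S\ne\emptyset)\to0$.*

Consider a homogeneous design satisfying Assumption 3.1, with $s^2=o(p)$ and $\log p=e^{o(s)}$. For $q\le q_{\rm c}$, Theorems 3.1(a) and 5.1 show that the threshold for stepwise procedures is $\mathcal J^{-1/2}e^{o(s)}$. Thus no procedure of width $o(s)$ has a better exponent than TGS.

This exponent is strictly worse than the statistical one when $q\le e^{-\epsilon s}q_{\rm c}$. Indeed, $(\mathrm EZ)^2\le e^{-cs}\mathrm EZ^2$ because $D$ is nonconstant. A Taylor expansion also gives
$$\mathcal P\le\mathrm EZ^{2+u}\le\mathcal I\exp(-u\epsilon s/2+Cu^2s)\le e^{-cs}\mathcal I$$
for a small constant $u>0$. Hence $\mathcal J\le e^{-cs}\mathcal I$. The gap between stepwise and exhaustive search closes at $q_{\rm c}$.

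## 6. Examples

Take $\gamma_k=\gamma$ on $S$, $q=e^{\beta s}$ and $\log p=e^{o(s)}$. Write the statistical threshold as $e^{\alpha s+o(s)}$.

### 6.1. Normal covariates

Let $x\sim N(0,1)$ and $d(u,v)=(u-v)^2$. Assumption 3.1 holds with $\phi=\mathrm{sign}$. Indeed, $xx'>0$ exactly when $|x+x'|>\sqrt D$, and $x+x'$ is independent of $D$. Since $\Lambda(t)=-(s/2)\log(1+4t\gamma)$,
$$\alpha=\begin{cases}\frac14\log(1+8\gamma)-\frac\beta2,&0<\beta\le\frac{4\gamma}{1+8\gamma},\\[3pt] \frac14\big(\log\frac{4\gamma}{\beta}-1+\frac{\beta}{4\gamma}\big),&\frac{4\gamma}{1+8\gamma}\le\beta\le4\gamma,\\[3pt] 0,&\beta\ge4\gamma .\end{cases}$$
This design is not homogeneous, and $\bar Z^2=q(1+2\gamma)^{-s}$. For $\gamma>1$, Theorem 5.1 still gives a strict gap at every $\beta<4\gamma/(1+8\gamma)$.

### 6.2. Periodic and binary covariates

Uniform covariates on $[0,2\pi)$, with $d(u,v)=1-\cos(u-v)$ and $\phi=\cos$, form a homogeneous design with $\psi(D)=(1-D)/2$. Uniform covariates on $\{-1,1\}$, with $d(u,v)=1\{u\ne v\}$ and $\phi(u)=u$, form one with $\psi(D)=1-2D$. In the binary case, $\Lambda(t)=s\log\{(1+e^{-t\gamma})/2\}$. Table 1 evaluates the exponents from (2) and (3).

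**Table 1.** Sample-size exponents for binary covariates with $\gamma=1/2$.

| $\beta$ | 0.05 | 0.10 | 0.20 | 0.269 ($q_{\rm c}$) | 0.40 | 0.50 ($q_{\rm f}$) |
|---|---|---|---|---|---|---|
| All procedures | 0.165 | 0.140 | 0.090 | 0.055 | 0.010 | 0 |
| Stepwise procedures | 0.194 | 0.169 | 0.096 | 0.055 | 0.010 | 0 |

## 7. Conclusion

In model (1), additional responses lower the required sample size at an explicit rate. Beyond $q_{\rm c}$ they make marginal screening optimal, and beyond $q_{\rm f}$ they remove the exponential dependence of the sample size on $s$. Both critical numbers are themselves exponential in $s$.

The thresholds are sharp in the exponent only, and they concern functions drawn from the Gaussian process rather than worst-case functions. Theorem 5.1 covers stepwise procedures, not all polynomial-time algorithms. Dependent covariates remain open, as does the exact stepwise threshold for general nonhomogeneous designs or exponentially large $\log p$.

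## Appendix

All inequalities are for sufficiently large $s$. Write $D_k=d(x_{1k},x_{2k})$, and let KL denote the Kullback–Leibler divergence. For a symmetric function $g$ of two observations, $U(g)$ is its average over all pairs in the sample. Diagonalizing $\Sigma_y$ gives
$$YY^\top=\sum_{j=1}^q\omega_j\mathbf z_j\mathbf z_j^\top,\qquad0\le\omega_j\le1/\delta,\quad\sum_j\omega_j=q,\tag{A1}$$
where the $\mathbf z_j$ are independent $N(0,\Gamma)$ given $X$.

### A.1 A lemma on exponential tilting

Let $V=aK(\mathbf x_1,\mathbf x_2)$, where $\log a\ge\delta s/4$, and put $m_t=\mathrm EV^t$. Let $\mathrm P_t$ be the law of $(\mathbf x_1,\mathbf x_2)$ reweighted by $V^t/m_t$. The corresponding marginal density of $\mathbf x_1$ is $\ell_t(\mathbf x_1)=\mathrm E(V^t\mid\mathbf x_1)/m_t$.

**Lemma A.1:** *There is a constant $t_{\max}\ge2$ with the following properties.*

*(i) The minimizer $t$ of $m_t$ over $[0,\infty)$ is at most $t_{\max}$. For this $t$ and every constant $A\ge0$, $\mathrm P(V\ge e^A)\ge c\,m_t/\sqrt s$.*

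*(ii) If $0\le t\le t_{\max}$ and $t\,\mathrm E_t\log V\le1$, then*
$$\mathrm P_t(V^t>e^{\epsilon s/4})+\mathrm P_t\{\ell_t(\mathbf x_1)>m_t^{-1/2}e^{\epsilon s/4}\}\le e^{-cs}.$$

*(iii) Under the conditions of (ii), if $n^2m_t\ge e^{\epsilon s}$ and $g$ is symmetric with $|g|\le V^t$, then $\mathrm E|U(g)-\mathrm Eg|\le e^{-cs}m_t$.*

**Proof:** Under $\mathrm P_t$, the pairs $(x_{1k},x_{2k})$ remain independent, and the law of $D_k$ is reweighted by $e^{-t\gamma_kD_k}$. By Assumption 2.1, $\eta(u)=\mathrm E(De^{-uD})/\mathrm Ee^{-uD}$ decreases to zero. The derivative of $\log m_t$ is
$$\mathrm E_t\log V=\log a-\sum_{k\in S}\gamma_k\eta(t\gamma_k)\ge s\{\delta/4-\eta(t\delta)/\delta\},$$
which is positive beyond a constant $t_{\max}$.

For $t\le t_{\max}$, the reweighting density of $D_k$ is uniformly bounded above, and uniformly bounded below on compact sets. Hence the $D_k$ have uniformly bounded exponential moments under $\mathrm P_t$, and
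$$\sup_u\mathrm P_t(|D_k-u|<c)\le1-c\qquad(1\le k\le p).\tag{A2}$$
In particular, $\mathrm{var}_t(\log V)\asymp s$.

(i) If $t=0$, then $m_t=1$ and $\mathrm E\log V\ge0$, so the central limit theorem gives the claim. If $t>0$, then $\mathrm E_t\log V=0$. For a large constant $A'$, the Berry–Esseen theorem gives $\mathrm P_t(A\le\log V\le A+A')\ge c/\sqrt s$. Now use $\mathrm P(V\ge e^A)=m_t\mathrm E_t(V^{-t};V\ge e^A)$.

(ii) Divergence from a product measure is at least the sum of the marginal divergences. Therefore
$$2\,\mathrm E_t\log\ell_t(\mathbf x_1)\le t\,\mathrm E_t\log V-\log m_t\le1-\log m_t .$$
Moreover, $\log\ell_t=\sum_{k\in S}\log\ell_{t,k}$, where the coordinate densities satisfy $\ell_{t,k}\le C$. Thus $\mathrm E_t\log^2\ell_{t,k}=\mathrm E(\ell_{t,k}\log^2\ell_{t,k})\le C$. After centring, both $\log\ell_t$ and $t\log V$ are sums of $s$ independent variables that are bounded above and have bounded variances. The one-sided Bernstein inequality proves (ii).

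(iii) Put $B=m_t^{-1/2}e^{\epsilon s/4}$. Let $g'$ equal $g$ when $V^t\le e^{\epsilon s/4}$ and $\ell_t(\mathbf x_1),\ell_t(\mathbf x_2)\le B$, and zero otherwise. By (ii), $\mathrm E|g-g'|\le2e^{-cs}m_t$. Also,
$$\mathrm E\{\mathrm E(g'\mid\mathbf x_1)^2\}\le m_t^2B,\qquad\mathrm Eg'^2\le e^{\epsilon s/4}m_t .$$
The variance formula for U-statistics gives
$$\mathrm{var}\,U(g')\le4m_t^2B/n+4e^{\epsilon s/4}m_t/n^2\le8e^{-\epsilon s/4}m_t^2,$$
and (iii) follows. ∎

### A.2 Proof of Theorem 3.1

For $k\notin S$, the vector $\boldsymbol\phi_k$ is independent of $Y$. By (4), $\mathrm P(\widehat S_{\rm TGS}\not\subset S)\le4/p$. It remains to show that all of $S$ is selected.

By (A1), Bernstein's inequality and $\log n\le s/\delta$, with probability tending to one,
$$\max_{i\ne l}|W_{il}-R^2Z_{il}|\le C\sqrt s .\tag{A3}$$
Write $\Phi_k=\phi(x_{1k})\phi(x_{2k})$, and let $Z_{-k}=Ze^{\gamma_kD_k}\ge Z$, which does not involve coordinate $k$.

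*Step 1: Case (b), and case (a) with $\mathcal J=\mathcal P$.* Apply Lemma A.1 to $V=Z/\tau$. Let $t$ be the minimizer and put $m=m_t$. Then $t\,\mathrm E_t\log V=0$ and $m\ge\tau^{-t_{\max}}\mathcal P\ge s^{-C}\mathcal P$.

Fix $k\in S$, put $G(u)=h(R^2Z_{-k}e^{-\gamma_ku})$, and let $D_k'$ be an independent copy of $D_k$. Since $\mathrm E\psi(D)=0$,
$$\mathrm E\{h(R^2Z)\Phi_k\}=\tfrac12\mathrm E\big[\{G(D_k)-G(D_k')\}\{\psi(D_k)-\psi(D_k')\}\big].$$
The integrand is nonnegative, because $G$ and $\psi$ are nonincreasing. Choose a constant $A$ such that
$$\mathrm E\big[(D_k'-D_k)\{\psi(D_k)-\psi(D_k')\};\,D_k,D_k'\le A\big]>0 .$$
If $D_k,D_k'\le A$ and $Z_{-k}\ge\tau e^{A/\delta}/\delta$, then $G(D_k)-G(D_k')=\gamma_k(D_k'-D_k)$. Lemma A.1(i) therefore gives
$$\mathrm E\{h(R^2Z)\Phi_k\}\ge c\,\mathrm P(Z\ge\tau e^{A/\delta}/\delta)\ge cm/\sqrt s .$$
We also have $|h(R^2Z)\Phi_k|\le V^t\log q$. By Lemma A.1(iii), Markov's inequality and a union bound, $U\{h(R^2Z)\Phi_k\}\ge cm/\sqrt s$ for all $k\in S$, with probability tending to one.

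Let $N_0$ count the ordered pairs with $Z_{il}\ge\tau/2$, so that $\mathrm EN_0\le2^tn^2m$. Under (A3), $h(W_{il})=h(R^2Z_{il})=0$ for all other pairs. As $h$ is $\tau^{-1}$-Lipschitz,
$$\sum_{i\ne l}|h(W_{il})-h(R^2Z_{il})|\le C\sqrt s\,N_0/\tau=O_P(n^2m\,s^{-3/2}).$$
Hence, with probability tending to one,
$$\min_{k\in S}\boldsymbol\phi_k^\top H_2\boldsymbol\phi_k\ge cn^2m/\sqrt s .\tag{A4}$$

Under (A3), the entries of $H_2$ are at most $\log q$, so $\|H_2\|\le\|H_2\|_F=O_P(sn\sqrt m)$. In case (a), this makes $\lambda(H_2)$ negligible relative to (A4).

In case (b), the number of $l$ with $Z_{il}\ge\tau/2$ is binomial with mean at most $Cnm$, for each $i$. Bounding $\|H_2\|$ by the largest row sum gives $\|H_2\|=O_P\{s(s+nm)\}$. Thus
$$\frac{\lambda(H_2)}{n^2m}=O_P\Big[s^2\Big\{\Big(\frac{\log p}{n^2m}\Big)^{1/2}+\frac{\log p}{n^2m}+\frac{\log p}{n}\Big\}\Big]=O_P(e^{-cs}),$$
and $\lambda(H_2)$ is again negligible.

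*Step 2: Case (a) with $q\le q_{\rm c}$ and $\mathcal J=(\mathrm EZ)^2$.* Take $V=Z$, $t=1$ and $m=\mathrm EZ$. Here $\mathrm E_1\log Z\le\mathrm E_2\log Z\le0$ and $m^2\le\mathrm EZ^2\le1$. Also, $nm\ge e^{\epsilon s/2}\log p$. By the monotonicity of $\psi$,
$$\mathrm E(Z\Phi_k)=\mathrm EZ_{-k}\;\mathrm{cov}\{e^{-\gamma_kD},\psi(D)\}\ge cm .$$
Lemma A.1(iii) gives $\min_{k\in S}U(Z\Phi_k)\ge cm$ with probability tending to one.

Given $X$, the statistic $\boldsymbol\phi_k^\top H_1\boldsymbol\phi_k$ has mean $n(n-1)R^2U(Z\Phi_k)$. Let $A_k$ be $\boldsymbol\phi_k\boldsymbol\phi_k^\top$ with its diagonal set to zero. By (A1), the conditional variance is at most
$$2\delta^{-1}\mathrm{tr}(A_k\Gamma A_k\Gamma)\le2\delta^{-1}\Big(\sum_{i,l}\Gamma_{il}\Big)^2 .$$
The expected absolute deviation from the conditional mean is therefore at most $C(n+n^2m/\sqrt q)\le e^{-cs}n^2m$. A union bound gives $\min_{k\in S}\boldsymbol\phi_k^\top H_1\boldsymbol\phi_k\ge cn^2m$ with probability tending to one. Finally, $\mathrm E\|H_1\|_F^2\le Cn^2$, so $\lambda(H_1)=O_P(n\log p)=o_P(n^2m)$.

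*Step 3: Case (c).* Now $\mathrm E\log Z\ge\epsilon s/2$, so $\mathrm P(Z\le e^{\epsilon s/4})\le e^{-cs}$ by Bernstein's inequality. With probability tending to one, $\sum_{k\in S}d(x_{ik},x_{lk})\le Cs$ for all pairs.

Let $L$ have zero diagonal and off-diagonal entries $\log(R^2Z_{il}/\tau)$. Under (A3), the difference $|h(W_{il})-L_{il}|$ is at most $e^{-cs}$ if $Z_{il}>e^{\epsilon s/4}$, and at most $Cs$ otherwise. Its sum over all pairs is thus $o_P(n^2)$.

For $k\in S$, write $L_{il}=L^{(k)}_{il}-\gamma_kd(x_{ik},x_{lk})$. The matrix $L^{(k)}$ is independent of $\boldsymbol\phi_k$, and its entries are $O(s)$ on the event above. By (4), with probability tending to one,
$$\lambda(H_2)+\max_{k\in S}|\boldsymbol\phi_k^\top L^{(k)}\boldsymbol\phi_k|\le Cns\log p .$$
The statistic $U(-D_k\Phi_k)$ has the fixed positive mean $-\mathrm{cov}\{D,\psi(D)\}$ and variance $O(1/n)$. Since $s/n\to0$, it exceeds half its mean for all $k\in S$ with probability tending to one. Hence
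$$\min_{k\in S}\boldsymbol\phi_k^\top H_2\boldsymbol\phi_k-\lambda(H_2)\ge cn^2-Cns\log p>0$$
when $n/(s\log p)$ is large enough. ∎

### A.3 Proof of Theorem 4.1

If $\Gamma,\Gamma'\succeq\delta I$, bounding the divergence by its symmetrized version gives
$$\mathrm{KL}\{N(0,\Gamma)\,\|\,N(0,\Gamma')\}\le\tfrac12\mathrm{tr}\{(\Gamma-\Gamma')(\Gamma'^{-1}-\Gamma^{-1})\}\le\frac{\|\Gamma-\Gamma'\|_F^2}{2\delta^2}.\tag{A5}$$

*Step 1: Reduction to the grid.* Rounding the true parameters to the grid preserves $S$ and changes $\Gamma_{12}$ by at most $C(1+\sum_{k\in S}D_k)/(nq)$. By (A5), the divergence between the two laws of the data is $O(s^2/q)=o(1)$. We may therefore assume that the truth lies on the grid. After rounding, $\mathrm EZ^2=\{1+o(1)\}\mathcal I$ and $\mathrm E_2\log Z\le o(1)$. The number of candidates is at most $\exp(Cs^2\log p)$.

*Step 2: Comparison with one candidate.* Fix a candidate with weights $\gamma_k'$, covariance $\Gamma'$ and support different from $S$. Let $f,f'$ be the densities of $N(0,\Gamma)$ and $N(0,\Gamma')$, and let $\rho=\int\sqrt{ff'}$.

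By (A1), the candidate does at least as well as the truth in (5) only if $\sum_j\omega_j\log(f'/f)(\mathbf z_j)\ge0$. By the Markov and Jensen inequalities, this has conditional probability at most
$$\prod_j\mathrm E\{(f'/f)^{\delta\omega_j/2}(\mathbf z_j)\mid X\}\le\rho^{\delta q}.$$

The affinity $\rho$ can only increase if we keep just the first
$$n'=\min\big\{n,\lfloor e^{-\epsilon s/2}(q/\mathcal I)^{1/2}\rfloor\big\}$$
observations. From now on, $\Gamma$ and $\Gamma'$ denote these submatrices. We have $\mathrm E\|\Gamma-I\|_F^2\le2e^{-\epsilon s}$. So the event $\{\|\Gamma\|\le2\}$, which does not depend on the candidate, has probability tending to one.

Let $\nu_i$ be the eigenvalues of $\Gamma^{-1}\Gamma'$. On this event, $\sum_i(\nu_i-1)^2\ge\|\Gamma-\Gamma'\|_F^2/4$, and hence
$$\rho\le\prod_i\Big(\frac{2\sqrt{\nu_i}}{1+\nu_i}\Big)^{1/2}\le\exp\{-c\min(1,\|\Gamma-\Gamma'\|_F^2)\}.$$
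The probability that this event holds and the candidate does at least as well as the truth is thus at most
$$e^{-cq}+\mathrm E\exp(-cq\|\Gamma-\Gamma'\|_F^2).\tag{A6}$$

*Step 3: The design expectation.* Use Lemma A.1 with $V=Z$ and $t=2$. Put $B=2\mathcal I^{-1/2}e^{\epsilon s/4}$ in general. For a homogeneous design, $\ell_2\equiv1$, and we put $B=1$. For a small constant $c_1$, define
$$\xi_{il}=Z_{il}^2\,1\big\{Z_{il}\le1,\ \ell_2(\mathbf x_i)\le B,\ \ell_2(\mathbf x_l)\le B,\ |\log(\Gamma'_{il}/\Gamma_{il})|\ge c_1\big\}.$$
Then $0\le\xi_{il}\le1$ and $q(\Gamma_{il}-\Gamma'_{il})^2\ge c\,\xi_{il}$.

Choose $k$ in exactly one of the two supports, so that $|\gamma_k-\gamma_k'|\ge\delta$. Since $\mathrm E_2\log Z_{-k}\le C$, the central limit theorem gives $\mathrm P_2(Z_{-k}\le1)\ge1/3$. Given all other coordinates, $\log(\Gamma_{12}'/\Gamma_{12})$ is a constant plus $(\gamma_k-\gamma_k')D_k$. By (A2) and Lemma A.1(ii),
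$$c\,\mathcal I\le\mathrm E\xi_{12}\le2\mathcal I .$$
Also, $\mathrm E(\xi_{12}\mid\mathbf x_1)\le2\mathcal I\,\ell_2(\mathbf x_1)1\{\ell_2(\mathbf x_1)\le B\}$, so $\mathrm E(\xi_{12}\xi_{13})\le4\mathcal I^2B$.

We use Suen's inequality in the following form (Janson, 1998, Theorem 3). Let $I_a$ be indicators with a dependency graph, meaning that disjoint subfamilies with no edge between them are independent. Put
$$\mu=\sum_a\mathrm EI_a,\qquad\Delta=\sum_{\{a,b\}:a\sim b}\mathrm E(I_aI_b),\qquad\theta=\max_a\sum_{b\sim a}\mathrm EI_b .$$
Then $\mathrm P(\sum_aI_a=0)\le\exp[-\min\{\mu^2/(8\Delta),\mu/(6\theta),\mu/2\}]$.

By convexity, $e^{-c\xi}\le1-c'\xi$ on $[0,1]$, with $c'=1-e^{-c}$. Take $I_{il}=1\{U_{il}\le c'\xi_{il}\}$ with independent uniform variables $U_{il}$, and join two pairs when they share an observation. Then $\mu\ge cn'^2\mathcal I$, $\Delta\le Cn'^3\mathcal I^2B$ and $\theta\le Cn'\mathcal I$. The expectation in (A6) is therefore at most
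$$\mathrm E\prod_{i<l\le n'}(1-c'\xi_{il})\le\exp\{-c\min(n'^2\mathcal I,\,n'/B)\}.$$
Under either set of hypotheses, each of $q$, $n'^2\mathcal I$ and $n'/B$ is at least $ce^{\epsilon s/4}\log p$. A union bound over the candidates completes the proof. ∎

### A.4 Proof of Theorem 4.2

We may give the estimator $Y^0$, since $Y$ is a function of it. Let $\widetilde\Gamma$ have unit diagonal and off-diagonal entries $\lfloor\sqrt q\,\Gamma_{il}\rfloor/\sqrt q$. Let $\Gamma^*$ be its Frobenius projection onto the convex set $\{A:A\succeq\delta I\}$, which contains $\Gamma$. Then
$$q\,\mathrm E\|\Gamma-\Gamma^*\|_F^2\le q\,\mathrm E\|\Gamma-\widetilde\Gamma\|_F^2\le n^2\,\mathrm E\min(1,Z^2)\le n^2\mathcal I .$$

Each off-diagonal entry of $\widetilde\Gamma$ takes at most $q$ nonzero values, and is nonzero with probability at most $\mathcal I$. Since $\log(1/\mathcal I)\le-\Lambda(2)\le Cs$, the entropy of $\widetilde\Gamma$ is at most $n^2\mathcal I\log(eq/\mathcal I)\le Csn^2\mathcal I$.

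Let $Q$ be the mixture of $N(0,\Gamma^*)^{\otimes q}$ over the law of $\widetilde\Gamma$. Bounding this mixture below by the component indexed by the realized $\widetilde\Gamma$, and using (A5), gives
$$\mathrm E\,\mathrm{KL}\{N(0,\Gamma)^{\otimes q}\,\|\,Q\}\le Csn^2\mathcal I .$$

If $Y^0$ were drawn from $Q$ independently of $(X,S)$, then $\widehat S$ would be independent of $S$. The event $\{\widehat S\cap S\ne\emptyset\}$ would then have probability at most $p^{-\epsilon}$. The data processing inequality for this event yields
$$\mathrm P(\widehat S\cap S\ne\emptyset)\le\frac{Csn^2\mathcal I+\log2}{\epsilon\log p}\to0.\qquad∎$$

### A.5 A lemma used to prove Theorem 5.1

Let $\mathrm P^0$ be the law under which $Y^0$ has independent standard normal entries and is independent of $X$.

**Lemma A.2:** *Under the conditions of Theorem 5.1, there is a constant $\kappa>0$ such that the following holds. For fixed locations and every $T\subset S$ with $|T|\le\kappa s$, the laws of $(X_T,Y^0)$ under $\mathrm P$ and $\mathrm P^0$ are within $e^{-\epsilon s/4}$ in total variation.*

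**Proof:** *Step 1: Truncation.* For a constant $M$, let $G_i$ be the event that all off-diagonal row sums of $(Z_{ll'})_{l,l'\le i}$ are at most $M$. These events decrease with $i$.

The probability that some $Z_{il}$ exceeds one is at most $n^2\mathcal P\le e^{-\epsilon s}$. Given $\mathbf x_i$, the sum $\sum_{l\ne i}\min(1,Z_{il})$ has independent terms and mean at most $n\bar Z\le e^{-\epsilon s/2}$. By Chernoff's bound, it exceeds $M$ with probability at most $(e^{1-\epsilon s/2}/M)^M$. Since $\log n\le s/\delta$, a large constant $M$ gives $\mathrm P(G_n^c)\le2e^{-\epsilon s}$.

Form $\widetilde Y$ by keeping row $i$ of $Y^0$ on $G_i$, and replacing it by fresh standard normal noise otherwise. Then $\widetilde Y=Y^0$ on $G_n$.

*Step 2: The chain rule.* By the chain rule and convexity, the divergence of the law of $(X_T,\widetilde Y)$ from $\mathrm P^0$ is at most $\sum_i\mathrm E\chi_i^2$. Here $\chi_i^2$ is the chi-square divergence from $N(0,I_q)$ of the conditional law of row $i$ of $\widetilde Y$, given $\mathbf x_{i,T}$ and all earlier rows of $X$ and $\widetilde Y$. It vanishes outside $G_{i-1}$.

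On $G_{i-1}$, let $A$ be the inverse of the leading $(i-1)\times(i-1)$ block of $\Gamma$. By the Neumann series, its absolute row sums are at most $(1-M/\sqrt q)^{-1}\le2$. Put $\mathbf v=1_{G_i}(\Gamma_{il})_{l<i}$. Given also the whole of $\mathbf x_i$, the entries of row $i$ are independent with laws
$$N(\mathbf v^\top A\mathbf u_j,\ 1-\mathbf v^\top A\mathbf v),\qquad j=1,\ldots,q,$$
where $\mathbf u_j$ contains the earlier entries of column $j$. Given the covariates, the $\mathbf u_j$ are independent $N(0,A^{-1})$.

*Step 3: A Gaussian identity.* Let $\varphi_v$ be the $N(0,v)$ density. If $\zeta,\zeta'$ are centred and jointly normal with variances $v,v'<1$, then
$$\mathrm E\int\frac{\varphi_{1-v}(y-\zeta)\,\varphi_{1-v'}(y-\zeta')}{\varphi_1(y)}\,dy=\frac1{1-\mathrm{cov}(\zeta,\zeta')}.$$
Indeed, Mehler's formula gives $\varphi_{1-v}(y-\sqrt vz)/\varphi_1(y)=\sum_rv^{r/2}e_r(y)e_r(z)$, where the $e_r$ are the orthonormal Hermite polynomials. The left side is therefore $\sum_r\mathrm{cov}(\zeta,\zeta')^r$.

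Let $\mathbf v'$ be obtained from $\mathbf v$ by resampling the coordinates of $\mathbf x_i$ outside $T$. The identity gives
$$\mathrm E\chi_i^2=\mathrm E\big[\{(1-\mathbf v^\top A\mathbf v')^{-q}-1\}1_{G_{i-1}}\big].$$
Both $\mathbf v$ and $\mathbf v'$ have $\ell_1$ norm at most $M/\sqrt q$, so $q|\mathbf v^\top A\mathbf v'|\le2M^2$. The expression in braces is thus at most $Cq|\mathbf v^\top A\mathbf v'|$.

Given $\mathbf x_{i,T}$ and the earlier covariates, $\mathbf v$ and $\mathbf v'$ are independent and nonnegative. Bounding the kernel factors indexed by $T$ by one shows that each entry has conditional mean at most $e^{C|T|}\bar Z/\sqrt q$. Since $\sum_{l,l'}|A_{ll'}|\le2n$,
$$\sum_i\mathrm E\chi_i^2\le Cn^2\bar Z^2e^{C|T|}\le Ce^{-\epsilon s+C\kappa s}.$$
For small $\kappa$, Pinsker's inequality and Step 1 prove the lemma. ∎

### A.6 Proof of Theorem 5.1

Decrease $\kappa$ so that $\{1,\ldots,s\}$ has at most $e^{\epsilon s/8}$ subsets of size at most $\kappa s$. Let $k_1,\ldots,k_s$ be the random locations.

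Suppose that $V_N$ meets $S$, and consider the first step at which relevant predictors are added. They form a set $T=\{k_a:a\in J\}$ with $1\le|J|\le\kappa s$. Run the procedure again with the predictors in $S\setminus T$ removed from the candidates. Up to and including that step, the scores of the remaining sets are unchanged and all the winning sets are still available. This restricted run therefore selects all of $T$.

Fix $J$. The restricted run depends only on $S\setminus T$, on $Y$, and on the columns of $X$ in $S^c\cup T$. The columns in $S^c$ are independent of $(X_T,Y)$. By Lemma A.2, replacing the law of the data by $\mathrm P^0$ changes the probability that it selects $T$ by at most $e^{-\epsilon s/4}$.

Under $\mathrm P^0$, given $S\setminus T$, the set $T$ is uniform among the remaining predictors and independent of the restricted run. That run selects at most $Nw$ predictors, so it contains $T$ with probability at most $\{Nw/(p-s)\}^{|J|}$. Summing over $J$ gives
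$$\mathrm P(V_N\cap S\ne\emptyset)\le e^{-\epsilon s/8}+\Big(1+\frac{Nw}{p-s}\Big)^s-1\to0.\qquad∎$$
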